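# V-learning as a Chaotic Teacher: Sharp Depth and Precision Thresholds for In-context Game Playing

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers pre-trained to imitate V-learning can approximate Nash equilibria of zero-sum Markov games in context. The known proof uses exact real arithmetic and a depth linear in the number $G$ of episodes. This work determines how much of each is needed in games of fixed size. Imitating V-learning on its own self-play data takes depth $\tilde\Theta(\sqrt G)$ and $\Theta(\sqrt G)$ bits per reward. The lower bounds need no complexity assumption, allow any width, and hold in every game with noisy rewards. Below the threshold, the best pre-training loss equals, to leading order, the accumulated log-Jacobian of the teacher's update.

The precision threshold also governs the quality of play. With at most $c\sqrt G$ bits per reward, the exact minimizer of the pre-training loss can have a constant Nash gap, whereas $C\sqrt G$ bits always suffice. Finally, a small random start that is left out of the log preserves the rate of V-learning and lowers both depth and precision to $O(\log G)$.

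## 1 Introduction

A transformer trained on the logs of a reinforcement learning algorithm can learn in new environments without changing its weights (Laskin et al., 2023). Lin et al. (2024) explained this in two steps: some transformer reproduces the teacher algorithm, and maximum likelihood finds one that is nearly as good.

Shi et al. (2024) carried this approach to *in-context game playing* (ICGP). They showed that two transformers, each pre-trained on one player's V-learning logs, approximate a Nash equilibrium. Their construction spends several layers on every step of play, because each update depends on the result of the previous one. It also reads rewards exactly. Their experiments, in contrast, use two layers and rewards with two decimals. This leaves open whether the guarantee survives at realistic depth and precision. Related work is reviewed in Appendix B.1.

We show that it does not, and identify the cause. V-learning divides each loss by the probability of the chosen action. The log does not record that probability, so an imitator must recompute it. If the imitator slightly underestimates the probability, it overestimates the loss, which lowers the probability further. Errors therefore grow exponentially when V-learning is replayed on a fixed log. The contributions are as follows.

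- **A formula for the pre-training loss.** For every depth between $C\log G$ and $o(\sqrt G/\log G)$, the smallest excess loss is asymptotic to the expected log-Jacobian of the replay. This quantity has order $\sqrt G$ in every game (Theorem 3.1).

- **The depth of V-learning.** Depth $\Omega(\sqrt G/\log G)$ is necessary for any nontrivial imitation, and depth $O(\sqrt G\log G)$ gives exponentially accurate imitation (Theorems 3.2 and 3.3).

- **A threshold for equilibrium play.** The optimal pre-trained players approach equilibrium for every prior if they read $C\sqrt G$ bits per reward. With $c\sqrt G$ bits or fewer, they can lock onto a dominated action, even with unlimited data and capacity (Theorem 4.1).

- **A repair.** One unrecorded random draw at initialization lowers both requirements to $O(\log G)$ (Theorem 4.2).

## 2 A Framework for ICGP with Limited Depth and Precision

### 2.1 Environments

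A two-player zero-sum Markov game has $S$ states, $H$ steps per episode, and $A,B\ge2$ actions for the max- and min-players. It is played for $G$ episodes from a fixed initial state, and $T=GH$. The mean rewards are $r^h(s,a,b)\in[0,1]$ for the max-player and $1-r^h(s,a,b)$ for the min-player. A player's *log* $D$ lists the states, her own actions and her own rewards.

Rewards are *deterministic* if the players observe their means, as in Shi et al. They are *noisy* if, given $(h,s,a,b)$, the two rewards and the next state are independent, and each reward has a density on $[0,1]$ bounded by $f_{\max}$.

**Notation.** Throughout, $H,S,A,B,f_{\max}$ are fixed and $G$ is large. The positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed quantities. A tilde hides powers of $\log G$. Lipschitz constants on $\mathbb R^A$ refer to the maximum norm.

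### 2.2 V-learning and the Nash Gap

We describe V-learning (Jin et al., 2021) for the max-player, with the parameters used by Shi et al. Set
$$\omega_n=\binom{n+H-1}{H},\qquad W_n=\sum_{i\le n}\omega_i,\qquad \gamma_n=\sqrt{\frac{H\log A}{An}},\qquad \lambda_{n+1}=\frac{\gamma_n}{\omega_n},\qquad \lambda_1=\lambda_2 .$$
Then $\lambda_n$ is nonincreasing, $\omega_n\asymp n^H$, and $\lambda_n\omega_n\asymp\gamma_n\asymp n^{-1/2}$.

Call a pair $(h,s)$ a *cell*. Each cell keeps a vector $X_n\in\mathbb R^A$ with $X_0=0$. On its $n$-th visit, the player draws $a_n\sim p_n$, receives $r_n$, and looks up the current value $v_n=V^{h+1}(s')$ of the next state. The rule is
$$p_n=\operatorname{softmax}(-\lambda_nX_{n-1}),\qquad \ell_n=\frac{H-r_n-v_n}{H},\qquad X_n=\Phi_n(X_{n-1}):=X_{n-1}+\frac{\omega_n\ell_n}{p_n(a_n)+\gamma_n}e_{a_n}. \tag{1}$$
Here $V^{H+1}=0$, and initially $V^h(s)=H+1-h$. After $n$ visits,
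$$V^h(s)=\min\Big\{H+1-h,\ \frac1{W_n}\sum_{i\le n}\omega_i(r_i+v_i+\beta_i)\Big\}, \tag{2}$$
with bonuses $0\le\beta_i=\tilde O(i^{-1/2})$.

Three consequences will be used. Losses at step $h$ lie in $[(h-1)/H,1]$. Given the states, a loss at step $h$ depends only on its own reward and on rewards at steps $h'>h$. Changing every reward by at most $\delta$ changes every loss by at most $\delta$.

Equations (1) and (2) can be evaluated on any log, which we call a *replay*. The resulting policy is the teacher $\mathrm{Alg}_0(\cdot\mid D^{t-1},s)$.

The *output policy* of a player first draws an episode $g$ uniformly. In a cell with $n$ visits before episode $g$, it selects visit $i\le n$ with probability $\omega_i/W_n$. It resets $g$ to the episode of that visit and uses the action distribution that the player used there. If $n=0$, it plays uniformly. The *Nash gap* of output policies $(\hat\mu,\hat\nu)$ is $\max_\mu V^{\mu,\hat\nu}-\min_\nu V^{\hat\mu,\nu}$, where $V^{\mu,\nu}$ is the max-player's expected reward in one episode.

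**Theorem 2.1 (Jin et al., 2021).** *Suppose the bandit rule in each cell has the following property against any adversary choosing mean loss vectors $\ell_n(\cdot)$. For all $N$ and $\iota\ge1$, with probability at least $1-e^{-\iota}$,*
$$\max_a\frac1{W_N}\sum_{n\le N}\omega_n\big(\langle p_n,\ell_n(\cdot)\rangle-\ell_n(a)\big)\lesssim \frac{\iota}{\sqrt N}.$$
*Then, with suitable bonuses, self-play has expected Nash gap $\tilde O(G^{-1/2})$ in every game with deterministic rewards. Rule (1) has this property.*

### 2.3 Transformers and Pre-training

We use the clipped transformer of Shi et al. (2024, Appendix I). Tokens alternate between states and action–reward pairs. States and actions are one-hot, and a reward occupies one coordinate. Token $i$ also carries $1,i,i^2$, its type, its step $h$, and zero padding. Each of the $L$ layers applies
$$\mathbf h_i\mapsto \mathbf h_i+\sum_k\frac1i\sum_{j\le i}\operatorname{ReLU}(\langle \mathbf Q_k\mathbf h_i,\mathbf K_k\mathbf h_j\rangle)\mathbf V_k\mathbf h_j,\qquad \mathbf h_i\mapsto \mathbf h_i+\mathbf W_2\,\sigma(\mathbf W_1\mathbf h_i),$$
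and then projects each token onto the Euclidean ball of radius $R\ge2$. The activation $\sigma$ is ReLU or softmax, and hidden widths may vary between layers. The policy is a block of the last token, projected onto the simplex.

Let $F\ge2$ bound the operator norms of $\mathbf Q_k,\mathbf K_k,\mathbf W_1,\mathbf W_2$, as well as $\sum_k\|\mathbf V_k\|$. A transformer is *polynomial* if $F$, $R$ and all dimensions are $G^{O(1)}$.

Write $[D]_m$ for the log with each reward $r$ replaced by $2^{-m}\lfloor2^mr\rfloor$, and let $[D]_\infty=D$.

**Definition 2.2.** A student policy $\pi$ is *$m$-bit* if it depends on $D$ only through $[D]_m$. It has *resolution $m$* if $|\pi(a\mid D,s)-\pi(a\mid[D]_m,s)|\le T^{-2}$ for all $D,s,a$.

A transformer of any width has resolution $m$ for every $m\ge C(L\log(FR)+\log G)$ (Lemma C.3). Resolution therefore covers both limited depth and limited precision.

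Let $\mathbb P$ and $\mathbb Q$ be the laws of the game and both logs under the teachers and the students, respectively. With unlimited data, maximum likelihood minimizes the *excess loss*
$$\mathcal L=\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathcal L_++\mathcal L_-,\qquad \mathcal L_+=\mathbb E_{\mathbb P}\sum_{t\le T}\log\frac{\mathrm{Alg}_0(a^t\mid D^{t-1},s^t)}{\pi_+(a^t\mid D^{t-1},s^t)},$$
with $\mathcal L_-$ defined likewise. Shi et al. also train on teacher labels at unvisited states. This adds nonnegative terms to $\mathcal L$, and every result below except Theorem 3.1(b) holds for either objective.

## 3 Imitating V-learning

### 3.1 The Supervised Pre-training Loss

The map $\Phi_n$ has Jacobian determinant $1+\kappa_n$, where
$$\kappa_n=\lambda_n\omega_n\ell_n\,\frac{p_n(a_n)(1-p_n(a_n))}{(p_n(a_n)+\gamma_n)^2}\ge0 .$$
The *expansion* of a log is $\sum\log(1+\kappa_n)$, summed over all cells and visits of its replay. Let $\mathcal E=\mathcal E_++\mathcal E_-$ be the total over both players.

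**Theorem 3.1 (Loss formula).** *The following hold in every game with noisy rewards, and hence for every prior over such games.*

*(a) Every pair of students with resolution $m$ has $\mathcal L\ge\mathbb E_{\mathbb P}\mathcal E-O(m+\log G)$.*

*(b) Some pair of polynomial transformers of depth $O(\log G)$, which does not depend on the game and reads $O(\log G)$ bits per reward, has $\mathcal L\le\mathbb E_{\mathbb P}\mathcal E+O(1)$.*

*(c) With $\mathbb P$-probability at least $1-e^{-cG^{1/4}}$, we have $\mathcal E\asymp\sqrt G$. Also $\mathbb E_{\mathbb P}\mathcal E\asymp\sqrt G$.*

Thus increasing the depth from $C\log G$ to $o(\sqrt G/\log G)$ has no leading-order effect on the best loss.

**Proof Sketch.** The replay maps a few early rewards injectively into a set of polynomial volume, with Jacobian about $e^{\mathcal E_+}$. So for fixed actions, a large expansion occurs only on a tiny set of rewards. A student that ignores the fine digits rarely chooses actions that match them. The teacher does so almost always, because its no-regret property forces a large expansion. The proof is in Appendices D and E.3.

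### 3.2 Lower Bounds on Depth and Precision

**Theorem 3.2.** *Let both students have resolution $m$, where $1\le m\le c\sqrt G$.*

*(a) In every game with noisy rewards, $\mathrm{TV}(\mathbb P,\mathbb Q)\ge1-e^{-cG^{1/4}}$.*

*(b) There are two games with deterministic rewards and $H=A=B=2$, depending only on $m$, such that $\mathrm{TV}(\mathbb P,\mathbb Q)\ge\frac12-o(1)$ in at least one of them.*

In either reward model, imitation therefore requires $\Omega(\sqrt G)$ bits per reward and $L\log(FR)=\Omega(\sqrt G)$. Below these thresholds, no amount of data makes the total variation guarantee of Shi et al. (2024, Theorem 3.3) small.

### 3.3 Realizing V-learning at Nearly Optimal Depth

**Theorem 3.3.** *There is a polynomial transformer $\pi$ of depth $O(\sqrt G\log G)$ and constant embedding dimension with the following property. In every game, with $\mathbb P$-probability $1-O(e^{-\sqrt G})$,*
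$$\big|\log\pi(a\mid[D^{t-1}]_m,s)-\log\mathrm{Alg}_0(a\mid D^{t-1},s)\big|\le e^{-\sqrt G}$$
*for all $t,s,a$ and all $C\sqrt G\le m\le\infty$. Its excess loss is at most $e^{-c\sqrt G}$.*

Shi et al. (2024, Theorem 3.4) obtain exact agreement on all logs, using depth linear in $G$ and an assumed block for exact division. Pre-training needs agreement only on typical logs. This allows the smaller depth, and no division assumption is needed.

## 4 The Overall ICGP Capability

In this section rewards are deterministic, as in Shi et al.

### 4.1 A Sharp Precision Threshold

A student that cannot copy its teacher might still play well. The next theorem shows that optimal pre-training does not ensure this.

**Theorem 4.1.** *Let the students minimize $\mathcal L$ over all $m$-bit policies.*

*(a) Let $H=S=A=B=2$ and $1\le m\le c\sqrt G$. There is a prior on two games under which the expected Nash gap is at least $c$. With probability at least $c$, the max-player puts mass $1-e^{-cG}$ on a strictly dominated action in almost every episode of the second half of the run.*

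*(b) If $m\ge C\sqrt G$, the expected Nash gap is $\tilde O(G^{-1/2})$ for every prior.*

**Proof Sketch.** After rounding, the two games look identical until a rare state is reached. Until then, the optimal student behaves like V-learning in a randomly chosen one of them. The rare state reveals the true game, and the student begins to replay V-learning exactly. If its earlier actions belonged to the other game, this replay has diverged too far to recover. The proof is in Appendix F.

### 4.2 Randomizing the Teacher

*Random-start V-learning* draws $X_0$ independently in each cell from the density $\rho(x)=(G/2)^Ae^{-G\|x\|_1}$ and then follows (1) and (2). The start is not logged. Let $\mathrm{Alg}_*$ be the conditional law of its action given the log.

**Theorem 4.2.** *(a) With suitable bonuses, self-play of $\mathrm{Alg}_*$ has expected Nash gap $\tilde O(G^{-1/2})$.*

*(b) There is a polynomial transformer $\pi$ of depth $O(\log G)$ such that, for all $D,s,a$ and $C\log G\le m\le\infty$,*
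$$\mathrm{Alg}_*(a\mid D,s)\le(1+AG^{-4})\,\pi(a\mid[D]_m,s).$$

*(c) Take $\mathrm{Alg}_*$ as the teacher, with any prior. Every pair of students whose loss is at most that of the transformers in (b) has expected Nash gap $\tilde O(G^{-1/2})$.*

Hiding the start helps because the student can then parametrize the teacher by its current state and run the update backward. The backward update does not amplify errors.

## 5 Conclusions

Distilling V-learning takes depth and precision of order $\sqrt G$, up to logarithmic factors in the depth. With less precision, even the optimal pre-trained players can fail to approach equilibrium. A small random start removes both obstacles. Two teachers with the same equilibrium guarantee can therefore differ exponentially in what they demand of a student, so the stability of the replay should be considered when choosing a teacher.

## A An Overview of the Appendix

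Appendix B discusses related work and limitations. Appendix C collects basic lemmas, and Appendix D proves the lower bounds for noisy rewards. Appendix E contains the transformer constructions. Appendix F proves Theorems 4.1 and 3.2(b).

## B Additional Discussions

### B.1 Related Works

**In-context decision making.** The framework is due to Lin et al. (2024) and Shi et al. (2024). Wu et al. (2026) compile general recursive learners into transformers, again with depth linear in the horizon. Anand et al. (2026) reach constant depth by passing a continuous latent state between steps, which ordinary logs do not contain. Mohri et al. (2026) and Park and Ozdaglar (2026) study the regret of sequence models under full information. We know of no earlier lower bound on the depth or precision needed to distill V-learning.

**Instability.** Cheung and Piliouras (2019) use volume expansion to show that multiplicative weights is chaotic in zero-sum games. That expansion comes from the interaction of the players and is of second order in the step size. Ours comes from importance weighting with the actions held fixed. It is of first order and needs no opponent. Gonzalez et al. (2025) relate Lyapunov exponents to the convergence of parallel solvers for recurrences. Stability of a replay is known in time series as invertibility (Straumann and Mikosch, 2006).

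**Techniques.** Theorem 3.1 is a finite-time relative of the entropy formula of Pesin (1977) and of data-rate theorems (Nair and Evans, 2004). Following orbits backward is the classical shadowing argument (Bowen, 1975). Sensitivity bounds for transformers go back to Hahn (2020). Our constructions build on waveform relaxation (Lelarasmee et al., 1982) and on parallel prefix computation by transformers (Liu et al., 2023). In Theorem 4.1 the student treats its own actions as evidence, as described by Ortega et al. (2021). Here the hidden information is a single digit of the rewards.

### B.2 Limitations and Future Works

- The depth bounds differ by a factor $\log^2G$, and we have not optimized the dependence on the size of the game. The exponent of the polynomial width in Theorem 4.2 grows with $H$ and $A$.

- The teacher uses exact arithmetic, as in Shi et al. The depth bound concerns one forward pass per action, while the precision bound holds for any model.

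- Theorem 4.1(a) concerns the exact minimizer. It shows that minimal loss cannot certify equilibrium play. It does not show that every low-loss student fails.

- The instability is specific to accumulating losses. The original EXP3 (Auer et al., 2002), cited for the experiments of Shi et al., accumulates gains. It plays $p=(1-\gamma)q+\gamma/A$ with $q=\operatorname{softmax}(\theta)$ and adds $\gamma r/(Ap(a))$ to $\theta(a)$. Row $a$ of its Jacobian is $(1-k)e_a+kq$ with $k=\gamma r(1-\gamma)q(a)/(Ap(a)^2)\le1$, so its replay does not amplify errors.

## C Basic Lemmas

**Lemma C.1.** *Fix $n$ and $a=a_n$, and regard (1) as a function of $X\in\mathbb R^A$ and $\ell\in[0,1]$.*

1. *The map $\Phi_n$ is a smooth bijection with Jacobian determinant $1+\kappa_n$. It moves points by at most $\omega_n/\gamma_n$.*
2. *The inverse $\Phi_n^{-1}$ is $1$-Lipschitz in its argument and $(\omega_n/\gamma_n)$-Lipschitz in $\ell$.*
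3. *The logarithm of $p(1-p)/(p+\gamma_n)^2$ is $1$-Lipschitz in $\log\frac p{1-p}$. Moreover $\kappa_n\lesssim1$, and both $\log p_n(a)$ and $\log(1+\kappa_n)$ are $O(1)$-Lipschitz in $(X,\ell)$.*

*Proof.* Only coordinate $a$ changes, and row $a$ of the Jacobian is
$$e_a+\frac{\lambda_n\omega_n\ell\,p_n(a)}{(p_n(a)+\gamma_n)^2}(e_a-p_n).$$
Its diagonal entry is $1+\kappa_n$. Its other entries are nonpositive and sum to $-\kappa_n$. This gives part 1 and shows that the inverse matrix is stochastic, so $\Phi_n^{-1}$ is $1$-Lipschitz. Changing $\ell$ by $\delta$ changes $\Phi_n$ by at most $\delta\omega_n/\gamma_n$, which gives the rest of part 2.

The derivative in part 3 is $1-2p-2p(1-p)/(p+\gamma_n)\in[-1,1]$. The other claims follow because $\lambda_n\omega_n/\gamma_n\lesssim1$, and log-probabilities and log-odds are $2\lambda_n$-Lipschitz in $X$. ∎

Consider one cell of a player who samples from (1). Pad its visits to length $G$ with fictitious visits of loss zero. Let $\ell_n(a)$ be the mean of $\ell_n$ given the past and $a_n=a$. Define
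$$\hat\ell_n(a)=\frac{\ell_n\mathbf 1\{a_n=a\}}{p_n(a)+\gamma_n},\qquad \chi_n(a)=\frac{p_n(a)}{p_n(a)+\gamma_n},\qquad \bar\ell_N=\frac1{W_N}\sum_{n\le N}\omega_n\ell_n,$$
$$y_n=\lambda_n\omega_n\hat\ell_n(a_n),\qquad Y_N=\sum_{n\le N}y_n .$$

We use the inequality of Freedman (1975). If a martingale has increments bounded by $b$ and total conditional variance at most $v$, its deviation is $O(\sqrt{v\iota}+b\iota)$ with probability at least $1-e^{-\iota}$, for $\iota\ge1$.

**Lemma C.2.** *For any start $X_0$ and $\iota\ge1$, we have $Y_N\lesssim\sqrt N+\iota$ with probability at least $1-e^{-\iota}$. For all $a$, we always have*
$$\sum_{n\le N}\omega_n(\ell_n-\hat\ell_n(a))\lesssim\|X_0\|_\infty+\omega_N(\sqrt N+Y_N). \tag{3}$$
*If $X_0=0$, then with probability at least $1-e^{-cG^{1/4}}$, for all $a$ and $G/(10S)\le N\le G$,*
$$\bar\ell_N\le\frac1{W_N}\sum_{n\le N}\omega_n\ell_n(a)\chi_n(a)+o(1), \tag{4}$$
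$$\sum_{n\le N}\frac{\kappa_n}{\lambda_n}\ge W_N\big((A-1)\bar\ell_N^{\,2}-o(1)\big). \tag{5}$$

*Proof.* The $y_n$ are nonnegative and $O(1)$, with conditional means $O(n^{-1/2})$. Freedman's inequality gives the bound on $Y_N$.

For (3), use the usual potential $U_n(\lambda)=-\lambda^{-1}\log\big(\frac1A\sum_ae^{-\lambda X_n(a)}\big)$, which is nonincreasing in $\lambda$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\langle p_n,\hat\ell_n^2\rangle\le\hat\ell_n(a_n)$, we get
$$\omega_n\langle p_n,\hat\ell_n\rangle\le U_n(\lambda_n)-U_{n-1}(\lambda_n)+\tfrac12\omega_ny_n .$$
The potential terms sum to at most $X_N(a)+\lambda_N^{-1}\log A-\min_{a'}X_0(a')$. Also $\ell_n-\langle p_n,\hat\ell_n\rangle=\gamma_n\hat\ell_n(a_n)\lesssim y_n$ and $\lambda_N^{-1}\asymp\omega_N\sqrt N$. This proves (3).

Each of $\ell_n$, $\hat\ell_n(a)$ and $\kappa_n/(\lambda_n\omega_n)$ lies in $[0,O(\sqrt G)]$ and has conditional mean $O(1)$. Apply Freedman's inequality with $\iota=G^{1/4}$ and a union bound. The $\omega_n$-weighted partial sums of these variables then differ from the sums of their conditional means by $O(\omega_GG^{7/8})=o(W_N)$. The conditional mean of $\hat\ell_n(a)$ is $\ell_n(a)\chi_n(a)$, and the right side of (3) is $o(W_N)$. This gives (4).

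Put $\mu_n(a)=\omega_n\ell_n(a)(1-p_n(a))$, so that $\sum_{n\le N,a}\mu_n(a)\le(A-1)W_N$. Multiply (4) by $W_N$, sum over $a$, and subtract
$$\sum_{n\le N,a}\omega_np_n(a)\ell_n(a)\chi_n(a)\le W_N(\bar\ell_N+o(1)).$$
The result is $\sum\mu_n(a)\chi_n(a)\ge W_N((A-1)\bar\ell_N-o(1))$. By Cauchy–Schwarz,
$$\sum_{n\le N,a}\mu_n(a)\chi_n(a)^2\ge W_N\big((A-1)\bar\ell_N^{\,2}-o(1)\big).$$
The left side is the sum of the conditional means of $\kappa_n/\lambda_n$, which proves (5). ∎

**Lemma C.3.** *A transformer has resolution $m$ for every $m\ge C(L\log(FR)+\log G)$.*

*Proof.* Measure a sequence by the largest Euclidean norm of a token. On tokens of norm at most $R$, attention is $(1+3F^3R^2)$-Lipschitz. The MLP is $(1+F^2)$-Lipschitz. Clipping, which is also applied to the input, and the final projection are $1$-Lipschitz. So rounding changes the output by at most $2^{-m}[(1+3F^3R^2)(1+F^2)]^L$. ∎

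**Lemma C.4.** *For any teacher, the students' expected Nash gap exceeds the teacher's by at most $O(\sqrt{T\mathcal L})$.*

*Proof.* Let $\Sigma$ be the sum, over both players and all times, of the total variation distances between the teacher's and the student's action distributions. Pinsker's inequality and Cauchy–Schwarz give $\mathbb E_{\mathbb P}\Sigma\le\sqrt{T\mathcal L}$.

On fixed logs, couple the output policies by using the same index draws. Against any opponent, they choose different actions with probability at most $\Sigma$, so their gaps differ by $O(\Sigma)$. Passing from $\mathbb P$ to $\mathbb Q$ costs a further $O(\mathrm{TV}(\mathbb P,\mathbb Q))=O(\sqrt{\mathcal L})$. ∎

## D Proofs for the Lower Bounds

**Lemma D.1.** *Fix the states and actions of a max-player log. Let $I$ be the set of times at which a triple $(h,s,a)$ first occurs, and fix the rewards outside $I$. Then*
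$$\int_{[0,1]^I}e^{\mathcal E_+}\,dr_I\le G^{O(1)}.$$

*Proof.* The expansion of a cell depends only on its own rewards and on rewards at higher steps. Integrate over the cells at step $1$ first, then over those at step $2$, and so on. It then suffices to bound the integral for one cell, uniformly in all other rewards.

Let $u(a)$ be the first reward of action $a$ in this cell, for each action that is ever played there. Define $Z_n(a)=X_n(a)$ if $a$ has been played by visit $n$, and $Z_n(a)=u(a)$ otherwise. Thus $Z_0=u$.

The map $Z_{n-1}\mapsto Z_n$ changes only coordinate $a_n$ and is strictly monotone in that coordinate. Its determinant is $1+\kappa_n$ when $a_n$ is a repeated action. On a first play it is $-\omega_n/(H(p_n(a_n)+\gamma_n))$, whose absolute value is $\gtrsim1+\kappa_n$. There are at most $A$ first plays.

The composed map is therefore injective, and its absolute Jacobian is $\gtrsim\prod_n(1+\kappa_n)$. Its image lies in a cube of side $\sum_{n\le G}\omega_n/\gamma_n=G^{O(1)}$. The change of variables formula gives the bound. ∎

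**Lemma D.2.** *In a game with noisy rewards, let a max-player of resolution $m$ face any min-player policy. Then $\mathbb E\,e^{\mathcal E_+}\le2^{HSAm}G^{O(1)}$.*

*Proof.* The policy
$$\tilde\pi(a\mid D,s)=\frac{\pi(a\mid[D]_m,s)+T^{-2}}{1+AT^{-2}}$$
is $m$-bit, and $\prod_t\pi\lesssim\prod_t\tilde\pi$ along every log.

Let $\zeta$ list all states and both players' actions, and let $r$ list the max-player's rewards. Their joint density is
$$w(\zeta)\prod_t\pi(a^t\mid D^{t-1},s^t)f_t(r^t).$$
Here $f_t$ is the reward density selected by $\zeta$. The factor $w(\zeta)$ collects the transitions and the min-player's action probabilities, integrated over her own rewards. It does not depend on $r$.

Bound $f_t$ by $f_{\max}$ for $t\in I$, and split $[0,1]^I$ into dyadic cubes of side $2^{-m}$. On each cube $\prod_t\tilde\pi$ is constant. By Lemma D.1 and $|I|\le HSA$, the average of $e^{\mathcal E_+}$ over each cube is at most $2^{HSAm}G^{O(1)}$. Hence
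$$\mathbb E\,e^{\mathcal E_+}\le2^{HSAm}G^{O(1)}\sum_\zeta w(\zeta)\int\prod_t\tilde\pi(a^t\mid D^{t-1},s^t)\prod_{t\notin I}f_t(r^t)\,dr .$$
The last sum equals one. It is the total probability of the process in which $\tilde\pi$ plays and receives a uniform reward at the first occurrence of each $(h,s,a)$. ∎

**Proof of Theorem 3.1(a).** Let $\mathbb Q_+$ be the law when only the max-player is replaced by her student. By Jensen's inequality,
$$\mathbb E_{\mathbb P}\mathcal E_+-\mathcal L_+=\mathbb E_{\mathbb P}\log\Big(e^{\mathcal E_+}\frac{d\mathbb Q_+}{d\mathbb P}\Big)\le\log\mathbb E_{\mathbb Q_+}e^{\mathcal E_+}=O(m+\log G).$$
Add the same bound for the min-player. ∎

**Proof of Theorem 3.1(c).** Since $\kappa_n\le y_n$, Lemma C.2 gives the upper bound.

For the lower bound, we find a cell with $N\ge G/S$ visits and $\bar\ell_N\ge\frac12-o(1)$. If $H\ge2$, take the most visited cell at step $H$, where all losses are at least $\frac12$. If $H=1$, the conditional means of the two players' losses sum to one. By the concentration in the proof of Lemma C.2, one of the players then has $\bar\ell_G\ge\frac12-o(1)$.

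In this cell, (5) and $\kappa_n\lesssim1$ give
$$\mathcal E\gtrsim\sum_{n\le N}\kappa_n\ge\lambda_N\sum_{n\le N}\frac{\kappa_n}{\lambda_n}\gtrsim\lambda_NW_N\asymp\sqrt G.$$
The claim about the expectation follows because $0\le\mathcal E\lesssim G$ always. ∎

**Proof of Theorem 3.2(a).** For some $c_0>0$, the event $\{\mathcal E\ge c_0\sqrt G\}$ has $\mathbb P$-probability at least $1-e^{-cG^{1/4}}$. Apply Lemma D.2 and Markov's inequality to each student. The same event has $\mathbb Q$-probability at most $2\exp(O(m+\log G)-c_0\sqrt G/2)$. This is $e^{-\Omega(\sqrt G)}$ when $m/\sqrt G$ is below a small constant. ∎

## E Proofs for the Transformer Constructions

### E.1 Basic Operations

On polynomially bounded coordinates, each operation below takes $O(1)$ layers with polynomial weights and is exact. Let $M$ be a sufficiently large polynomial in $G$.

- *Prefix sums.* A head with score $i$ returns $\sum_{j\le i}x_j$.
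- *Products.* Two heads with scores $\pm x_i+M(j-i)$ and values $\pm x'_j$ return $x_ix'_i/i$. A further head with score $i^2+M(j-i)$ multiplies a coordinate by $i$.
- *Shifts.* For an integer $u$, we have $\operatorname{ReLU}(u+1)-2\operatorname{ReLU}(u)+\operatorname{ReLU}(u-1)=\mathbf 1\{u=0\}$. Taking $u=j-i+d$ and then multiplying by $i$ returns $x_{i-d}$, or zero if $i\le d$.
- *Tokenwise maps.* ReLU layers compute affine maps and minima and erase scratch coordinates. They also compute piecewise-linear functions of one coordinate with polynomially many knots and polynomial slopes. This includes polynomially bounded tables indexed by $0,\dots,G$. A softmax layer computes a softmax.

Shifts assemble each transition $(s^t,a^t,r^t,s^{t+1})$ at the token of $s^{t+1}$. Give each cell its own coordinates, and multiply by an indicator so that other tokens contribute zero. Prefix sums give the visit counts. Tables then give $\omega_n,\gamma_n,\lambda_n,1/\lambda_n,1/W_n,\beta_n$, with arbitrary positive entries at count zero.

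Formula (2) is a prefix sum followed by tokenwise operations. Evaluating it for $h=H,\dots,1$ yields every loss in $O(1)$ layers. Both constructions begin this way and end by selecting the queried cell. Their activations are polynomially bounded, so a polynomial $R$ makes clipping inactive.

### E.2 Proof of Theorem 3.3

**Step 1: A fixed-point equation.** Fix a cell. For a nonnegative sequence $u$, put
$$q_n(u)=\operatorname{softmax}\Big(-\lambda_n\sum_{i<n}\frac{u_i}{\lambda_i}e_{a_i}\Big),\qquad \phi_n(u)=\frac{\lambda_n\omega_n\ell_n}{q_n(u)(a_n)+\gamma_n},\qquad E_n(u)=\sum_{i\le n}|u_i-y_i| .$$
Then $q_n(y)=p_n$ and $\phi(y)=y$. Since $\lambda_n\le\lambda_i$ for $i<n$, the logits of $q_n(u)$ and $p_n$ differ by at most $E_{n-1}(u)$ in the $1$-norm. Therefore
$$\|\log q_n(u)-\log p_n\|_\infty\le E_{n-1}(u). \tag{6}$$
In particular, $|\phi_n(u)-y_n|\le2y_nE_{n-1}(u)$ whenever $E_{n-1}(u)\le1$.

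**Step 2: An iteration with a growing budget.** Start from $u^0=0$. In round $k=1,\dots,K$, compute any $z\ge0$ with $\|z-\phi(u^{k-1})\|_1\le e^{-K}/10$. With $Z_n=\sum_{i\le n}z_i$ and budget $b=k/20$, set
$$u^k_n=\min\{Z_n,b\}-\min\{Z_{n-1},b\}.$$
We claim that for all $n$ and $k\le K$,
$$E_n(u^k)\le\exp(20Y_n-k-1). \tag{7}$$
For $k=0$ this follows from $x_+\le e^{20x}/(20e)$.

For the inductive step, let $\tau$ be the first index with $Y_\tau\ge b$, or $\infty$ if there is none. Put $\Delta_n=\sum_{i\le n}|z_i-y_i|$. For $i\le\tau$, the induction hypothesis gives $E_{i-1}(u^{k-1})\le e^{20Y_{i-1}-k}\le1$. So for $n\le\tau$,
$$\Delta_n\le\frac{e^{-K}}{10}+2\sum_{i\le n}y_ie^{20Y_{i-1}-k}\le\frac{e^{-k}}{10}+2\int_0^{Y_n}e^{20x-k}dx=\frac{e^{20Y_n-k}}{10}.$$
Truncation removes mass $(Z_n-b)_+\le\Delta_n+(Y_n-b)_+$ from the first $n$ entries. The entries of $u^k$ after $\tau$ have total mass at most $(b-Z_\tau)_+\le\Delta_\tau$. Hence, for every $n$,
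$$E_n(u^k)\le3\Delta_{\min(n,\tau)}+(Y_n-b)_+\le\Big(\frac3{10}+\frac1{20e}\Big)e^{20Y_n-k}.$$
The constant is below $1/e$, which proves (7).

By Lemma C.2, all cells satisfy $Y_G\le C_0\sqrt G$ with probability $1-O(e^{-\sqrt G})$. Take $K=\lceil(20C_0+1)\sqrt G\rceil$, and output $q_{n+1}(u^K)$ after $n$ visits. Then (6) and (7) give the stated accuracy.

**Step 3: Implementation.** One round uses $O(1)$ basic operations and the reciprocal of a number $x\in[\gamma_G,1+\gamma_1]$. Start Newton's iteration $w\mapsto w(2-xw)$ at $1/(1+\gamma_1)$. It stays in $[0,1/x]$ and squares the error $1-xw$ at each step. So $O(\log G)$ steps give accuracy $e^{-2K}$.

Rounding the rewards changes each $\phi_n$ by $O(2^{-m})$. The accuracy required in Step 2 therefore holds for $m\ge2K$. The depth is $O(K\log G)$, and scratch coordinates are reused between rounds.

Finally, $\|u^K\|_1\le K/20$, so all output probabilities are at least $e^{-K}/A$ on every log. The excess loss, even with labels at all states, is thus $O(TKe^{-\sqrt G})$. ∎

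### E.3 Proofs of Theorems 4.2 and 3.1(b)

The losses do not depend on the starts, and the rest of the game depends on the starts only through the actions. The posterior of the starts therefore factorizes over cells.

Fix a cell with $n$ visits. For $x\in\mathbb R^A$, define the backward orbit by $x_n=x$ and $x_{i-1}=\Phi_i^{-1}(x_i)$. Set
$$\Psi_n(x)=\log\rho(x_0)+\sum_{i\le n}\big[\log p_i(a_i)-\log(1+\kappa_i)\big],$$
with the $i$-th term evaluated at $x_{i-1}$. Changing variables from $x_0$ to $x$ shows that the likelihood of the cell's actions under $\mathrm{Alg}_*$ is $\int e^{\Psi_n}$. It also gives
$$\mathrm{Alg}_*(\cdot\mid D,s)=\frac{\int e^{\Psi_n(x)}\operatorname{softmax}(-\lambda_{n+1}x)\,dx}{\int e^{\Psi_n(x)}\,dx}. \tag{8}$$
By Lemma C.1, $\Psi_n$ is $O(G)$-Lipschitz.

**Proof of Theorem 4.2(b).** Put $\epsilon=G^{-4}$, $\delta=G^{-7}$ and $R_0=\sum_{n\le G}\omega_n/\gamma_n$.

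*Step 1: Truncation.* Starts in the unit cube show that $\int e^{\Psi_n}\ge e^{-O(GR_0)}$. An orbit moves by at most $R_0$, so the region $\|x\|_\infty>CR_0$ contributes at most $Ae^{-(C-1)GR_0}$. For large $C$, restricting (8) to the cube $\mathcal C=[-CR_0,CR_0]^A$ changes it by $o(\epsilon)$.

*Step 2: Discretization.* Take a grid of spacing $\delta$ on the cube of radius $(C+2)R_0$. It has $G^{O(1)}$ points. For each $(n,a)$ and each $\ell$ on a grid of spacing at most $\delta/R_0$, define:

- the stochastic matrix $P$ that sends a grid point $x$ to the grid point nearest $\Phi_n^{-1}(x)$;
- the vector $\psi(x)=\log p_n(a)-\log(1+\kappa_n)$, evaluated at $\Phi_n^{-1}(x)$.

Interpolate both linearly in $\ell$. Let $(P_n,\psi_n)$ be their values at the $n$-th visit, using the losses computed from $[D]_m$ with $2^{-m}\le\delta/R_0$. Define
$$\hat\Psi_0=\log\rho,\qquad \hat\Psi_n=\psi_n+P_n\hat\Psi_{n-1}. \tag{9}$$

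Consider the Markov chain with kernels $P_n,\dots,P_1$, started at a grid point of $\mathcal C$. Each step lands within $O(\delta)$ of the true inverse image. By Lemma C.1 these errors only add. Every path therefore stays within $O(G\delta)$ of the backward orbit, and in particular inside the larger cube.

Since $\hat\Psi_n$ is the expected sum of the $\psi_i$ and $\log\rho$ along this chain, $|\hat\Psi_n-\Psi_n|=O(G^2\delta)=o(\epsilon)$ on the grid points of $\mathcal C$. Replace the integrals in (8) by sums over these points, and replace $\Psi_n$ by $\hat\Psi_n$. The resulting distribution $q$ is within $\epsilon$ of $\mathrm{Alg}_*$ in each coordinate. The output $\pi=(q+\epsilon)/(1+A\epsilon)$ satisfies the stated inequality.

*Step 3: Implementation.* Number the actions $1,\dots,A$. The entries of $(P_n,\psi_n)$ are piecewise-linear functions of the scalar $\ell+2(a+An)$, so one ReLU layer computes them. Tokens outside the cell hold the identity map.

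Recursion (9) is affine. In round $k=0,1,\dots,\lceil\log_2 2T\rceil$, each token composes its affine map with the one stored $2^k$ positions earlier. Storing $P$ minus the identity makes a missing token act as the identity. Each round consists of shifts and polynomially many parallel products. A softmax and a table of $\operatorname{softmax}(-\lambda_{n+1}x)$ then give $q$. The total depth is $O(\log G)$. ∎

**Proof of Theorem 3.1(b).** The backward orbit from the state $X_n$ of ordinary V-learning is its own trajectory, which ends at $0$. Integrating over a cube of side $1/G$ around $X_n$ gives
$$\int e^{\Psi_n}\gtrsim G^{-A}e^{\Psi_n(X_n)}\asymp\prod_{i\le n}\frac{p_i(a_i)}{1+\kappa_i}.$$
Multiplying over cells shows that $\sum_t\log(\mathrm{Alg}_0/\mathrm{Alg}_*)\le\mathcal E_++O(1)$ on every log. Replacing $\mathrm{Alg}_*$ by the transformer just built adds at most $ATG^{-4}$. The same holds for the min-player. ∎

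**Proof of Theorem 4.2(a) and (c).** We verify the condition of Theorem 2.1 by the implicit exploration argument of Neu (2015). First condition on the start. For $0\le u\le\gamma_n$ we have $u\hat\ell_n(a)\le1$. So, given the past,
$$\mathbb E\,e^{u\hat\ell_n(a)}\le1+u\,\ell_n(a)\chi_n(a)\big(2-\chi_n(a)\big)\le e^{u\ell_n(a)}.$$
Take $u=\gamma_N\omega_n/\omega_N$ and apply Markov's inequality. With probability at least $1-e^{-\iota}$,
$$\sum_{n\le N}\omega_n(\hat\ell_n(a)-\ell_n(a))\le\omega_N\iota/\gamma_N.$$
Add (3), and use the tail bounds for $Y_N$ and $X_0$. After enlarging the constant, with probability at least $1-e^{-\iota}$ and for all $a$,
$$\sum_{n\le N}\omega_n(\ell_n-\ell_n(a))\lesssim\iota\,\omega_N\sqrt N.$$
The left side does not involve the hidden start, so it has the same law under $\mathrm{Alg}_*$. Freedman's inequality replaces $\ell_n$ by its conditional mean under $\mathrm{Alg}_*$, at a cost of the same order. Dividing by $W_N\asymp N\omega_N$ verifies the condition and proves (a).

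The transformers in (b) have excess loss $O(G^{-3})$ under either objective, so (c) follows from Lemma C.4. ∎

## F Proofs for the Precision Threshold

Theorem 4.1(b) follows at once. By Theorem 3.3, some $m$-bit pair has excess loss $O(e^{-c\sqrt G})$. So does every minimizer, and Lemma C.4 and Theorem 2.1 apply.

### F.1 The Two Games

Let $\xi=2^{-m-2}$, and define game $j\in\{0,1\}$ as follows.

- The min-player's actions have no effect.
- Step $1$ pays $0$. It leads to a *rare* state with probability $1/G$ and to a *common* state otherwise.
- At step $2$, the rare state pays $j$.
- At step $2$, the common state pays $\frac23-j\xi$ for action $1$ and $\frac13+j\xi$ for action $2$.

Action $2$ is worse by at least $\frac1{12}$ in both games. The numbers $\frac13$ and $\frac23$ are at distance at least $2^{-m}/3$ from $2^{-m}\mathbb Z$, so the games have the same rounded rewards at the common state. The losses there are $\frac23+\frac{j\xi}2$ and $\frac56-\frac{j\xi}2$.

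For a sequence of actions at the common state, let $x^j_n=X_n(1)-X_n(2)$ in the replay with the rewards of game $j$. Since $H=2$, we have $\omega_n\le G^2$ and $1/\lambda_G\asymp G^{5/2}$.

**Lemma F.1.** *Let $1\le m\le c\sqrt G$ and $G/4\le N\le G$. If $N$ actions are generated by (1) in game $1$, then $|x^1_N|\le G^3$ with probability $1-o(1)$. If they are generated in game $0$, then $x^1_N\gtrsim G^{7/2}$ with probability $1-o(1)$.*

*Proof.* **Step 1: The generating replay stays small.** Let game $j$ generate the actions. With probability $1-o(1)$, no action of probability below $G^{-3}$ is played. Then $x^j$ can increase only from a value at most $3\log G/\lambda_G$, and can decrease only from a value at least $-3\log G/\lambda_G$. Each step has size $O(G^{5/2})$. Thus $|x^j_n|=O(G^{5/2}\log G)$ for all $n$, which proves the first claim. From now on, game $0$ generates the actions.

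**Step 2: The replays separate.** Put $d_n=x^1_n-x^0_n$. For either action, the update of $x$ in game $0$ has derivative $1+\kappa_n(x)$. By Lemma C.1, $\log\kappa_n(x)$ is $\lambda_n$-Lipschitz in $x$. At the same point, the update in game $1$ is larger by at least $c_1\xi$, for a constant $c_1>0$.

Write $\kappa_n=\kappa_n(x^0_{n-1})$. Then $d_1\ge c_1\xi$, and by induction
$$d_n-d_{n-1}\ge\kappa_n\int_0^{d_{n-1}}e^{-\lambda_nx}\,dx\ge\frac{\kappa_n}2\min\{d_{n-1},1/\lambda_n\}.$$

Call visit $n$ *small* if $d_{n-1}<1/\lambda_n$. The sequence $d_n$ never decreases, and a small visit multiplies it by at least $1+\kappa_n/2$. It is below $1/\lambda_G$ just before the last small visit. Since $\kappa_n\lesssim1$,
$$\sum_{n\text{ small}}\kappa_n\lesssim\log\frac1{\xi\lambda_G}\lesssim m+\log G .$$
Every other visit increases $d$ by at least $\kappa_n/(2\lambda_n)$. Let $N'=\lfloor N/2\rfloor$. All losses are at least $\frac23$, so (5) gives, with probability $1-o(1)$,
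$$d_{N'}\ge\frac12\sum_{n\le N'}\frac{\kappa_n}{\lambda_n}-O\Big(\frac{m+\log G}{\lambda_G}\Big)\gtrsim G^3,$$
provided $c$ is small enough.

**Step 3: The wrong replay runs away.** By Steps 1 and 2, $x^1_n\gtrsim G^3$ for $N'\le n\le N$. In this window, the replay of game $1$ gives action $1$ probability $e^{-\Omega(\sqrt G)}\le\gamma_n$. Each play of action $1$ therefore raises $x^1$ by $\Omega(G^{5/2})$. Each play of action $2$ lowers it by at most $2G^2$.

Inequality (4) with $a=1$ gives $\bar\ell_N\le\frac23+o(1)$. Since $\omega_n\asymp G^2$ in the window, only $o(G)$ of its plays are action $2$. Hence $x^1_N\gtrsim G^{7/2}$. ∎

### F.2 Proof of Theorem 4.1(a)

Use the uniform prior on the two games. On each rounded log of positive probability, the cross-entropy has a unique minimizer, namely the posterior average of the two games' replays. The transitions are the same in both games, so labels at unvisited states do not change this minimizer. Since V-learning gives every action positive probability, this determines the student on every log that it can generate.

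Before the first rare visit, the posterior weights are proportional to the two replays' likelihoods of the past actions. The student's action probabilities then telescope. Its action sequence has the law of an equal mixture of V-learning in games $0$ and $1$, whichever game is true. After the rare reward is seen, the student equals the exact replay of the true game.

With probability bounded below by a constant, the true game is $1$ and the number $N$ of episodes before the first rare visit lies in $[G/4,G/3]$. Condition on this event and on $N$. By the mixture property and Lemma F.1, $x^1_N\gtrsim G^{7/2}$ with probability at least $\frac12-o(1)$.

While $x^1\ge0$, each visit lowers it by at most $2G^2$, and fewer than $G$ visits remain. So $x^1\gtrsim G^{7/2}$ until the end of the run. At every later visit to the common state, the student gives action $1$ probability at most $e^{-\lambda_Gx^1}=e^{-\Omega(G)}$.

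It remains to apply the output rule. With probability $1-o(1)$ there are at most $\sqrt G$ rare visits. The initial draw of $g$ falls in the last tenth of the episodes with probability at least $\frac1{10}$. Since $\omega_i$ is increasing, each of the two later draws falls in the last tenth of its candidates with probability at least $\frac1{10}$. When all three do, the selected episode is in the second half of the run.

The output policy therefore plays action $2$ at the common state with probability bounded below by a constant, and loses at least $\frac1{12}$ by doing so. The Nash gap is always nonnegative, so its expectation is at least a positive constant. ∎

### F.3 Proof of Theorem 3.2(b)

Delete the rare state from both games. A max-player of resolution $m$ then has action laws in the two games that differ by $O(1/T)$ in total variation. The event $\{x^1_G>G^3\}$ depends only on her actions. By Lemma F.1, its probability under the teacher is $1-o(1)$ in game $0$ and $o(1)$ in game $1$. The triangle inequality gives $\mathrm{TV}(\mathbb P,\mathbb Q)\ge\frac12-o(1)$ in one of the two games. ∎
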